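\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vw}{{\bm{w}}}
\newcommand{\vp}{{\bm{p}}}
\newcommand{\vs}{{\bm{s}}}
\newcommand{\vz}{{\bm{z}}}
\DeclareMathOperator{\Rch}{Rch}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Simpler Proof of the Hardness of Learning Neural Networks\\
under the Manifold Hypothesis}
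\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low intrinsic dimension and small curvature of the data do not make neural
networks easy to learn. Kiani, Wang and Weber showed this with a statistical
query lower bound for single hidden layer ReLU networks on manifolds that follow
a Gray code. Their proof recovers nearly Boolean inputs from the manifold and
labels them with parities. We prove their theorem, for the same manifolds,
without that step. Our target is a triangle wave with uniformly random real
weights and phase. Its values at two inputs are exactly independent as soon as
the inputs differ by one in a single coordinate, so the lower bound only needs
a count of intersecting faces of the cube. The argument works for every cyclic
Gray code on $m$ bits and improves the query bound from
$\Omega(\tau^2 2^{m/2})$ to $\Omega(\tau^2 2^m/m)$. We also compute the reach
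in a few lines by showing that projection onto the underlying curve preserves
the sign of every coordinate.
\end{abstract}

\section{Introduction}

A common explanation for the success of learning in high dimensions is the
\emph{manifold hypothesis}, according to which natural data concentrates near a
manifold with few degrees of freedom. If polynomially many samples cover that
manifold finely, a Lipschitz target can be learned by interpolation. One might
hope that bounds on dimension and curvature already suffice.

Kiani, Wang and Weber~\cite{kww} proved that they do not. For each
$\alpha<1/2$ they constructed manifolds in $[0,1]^n$, of constant dimension and
reach of order $n^\alpha$, on which learning single hidden layer networks takes
$\Omega(\tau^2 2^{n^{\Omega(1)}})$ statistical queries of tolerance $\tau$.
Their proof transfers the hardness of parities from the Boolean cube. Since
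points of the manifold are not Boolean, it discards the coordinates that change
often. It then uses the block structure of the reflected Gray code to show that
the remaining ones are nearly Boolean and nearly uniform.

This raises a question: \emph{Does the lower bound need a Boolean problem at
all?} We show that it does not. We draw the weights of a triangle wave
uniformly from an interval, after which fractional coordinates are harmless.
The only property of the input distribution that we use is that two independent
samples almost always lie on opposite facets of the cube. The resulting proof
consists of four short lemmas, all proved here from first principles.

\section{Background}

\subsection{Basic Notation}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is
the maximum norm. We apply $\sign$ and $\ReLU(u)=\max(u,0)$ entrywise, with
$\sign(0)=0$. A \emph{cyclic Gray code} on $m\ge2$ bits is an enumeration
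$(\vs_k)_{k\in\Z/2^m\Z}$ of $\{\pm1\}^m$ in which consecutive vectors differ in
exactly one coordinate. The binary reflected code~\cite{gray} is an example.
All functions are assumed measurable, jointly with any randomness.

\subsection{Learning Setting}

A single hidden layer network of width $N$ is a function
\[
  f(\vx)=\bm v^\top\ReLU(\bm W\vx+\bm b)+c,
  \qquad \bm W\in\R^{N\times n},\quad \bm v,\bm b\in\R^N,\quad c\in\R .
\]
As in~\cite{kww}, parameters are real and polynomially bounded. Ours will have
size $O(n)$. Remark~\ref{rem:bias} discusses the placement of the bias.

Fix an input distribution $\D$, known to the learner, and an unknown target
$f$. In the \textbf{statistical query (SQ)} model~\cite{kearns}, the learner
submits a function $g:\R^n\times\R\to[-1,1]$, and an oracle returns a number
within $\tau$ of $\E_{\vx\sim\D}\,g(\vx,f(\vx))$. An algorithm with $q$ queries
may be adaptive and randomized. It stops after at most $q$ queries and outputs
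an arbitrary function $h$. It \emph{learns a class to error $\epsilon$} if, for
every target in the class and every valid oracle,
$\E_{\vx\sim\D}(h(\vx)-f(\vx))^2\le\epsilon$ holds with probability at least
$1/2$. Any other constant success probability changes only the constants below.

\paragraph{Manifold smoothness restrictions.}
Curvature is controlled through Federer's reach.

\begin{definition}[Reach~\cite{federer}]
The \emph{medial axis} of a closed set $S\subset\R^n$ is the set of points with
more than one nearest point in $S$. The \emph{reach} $\Rch(S)$ is the infimum
of $\dist(\vz,S)$ over all $\vz$ in the medial axis.
\end{definition}

\subsection{Related works}

The theorem and the manifolds are due to~\cite{kww}, whose proof is the only
earlier one that we know. Like that proof, ours derives SQ hardness from
pairwise independence through a variance bound. This technique comes from
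Bogdanov and Rosen~\cite{br} and Chen, Gollakota, Klivans and
Meka~\cite[Appendix~C]{cgkm}. Lemma~\ref{lem:sq} is their argument, written for
continuous labels and extended to cover the final hypothesis.

Periodic functions of a linear form are well-known hard targets.
Shamir~\cite{shamir} used them against gradient methods. Song, Vempala, Wilmes
and Xie~\cite{svwx} wrote them as single hidden layer networks and proved lower
bounds for Lipschitz queries under logconcave inputs. Hardness for Gaussian
inputs with noisy labels appears in~\cite{szb,dkrs,lzz}.
Takhanov~\cite{takhanov} used the approximate pairwise independence of
high-frequency waves to bound the variance of gradients. Our exact independence
statement is a version over $\R/\Z$ of the familiar fact that random affine
maps are pairwise independent hash functions (see~\cite{cw}). What we add is
the observation that this fact applies directly on the manifolds of~\cite{kww},
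together with the face count and the sign argument for the reach.

Vempala and Wilmes~\cite[Proposition~4.1]{vw} showed that few queries suffice
to learn a finite family whose members pairwise agree with probability zero.
That obstruction does not apply to our family, which is uncountable.

\section{Hardness with bounded curvature}

The manifold $\M_n$ is built by rounding each corner of a cyclic Gray code into
a quarter circle, repeating every coordinate $r$ times, and taking a product
with $[0,1]^{d-1}$. Definition~\ref{def:manifold} gives the formula. The
following statement contains the main theorem of~\cite[Theorem~3.6]{kww}.

\begin{theorem}\label{thm:main}
Let $R>0$, $d\ge1$, $r=\lceil4R^2\rceil$ and $n=rm+d-1$. Let
$\M_n\subset[0,1]^n$ be the $d$-dimensional manifold built from any cyclic Gray
code on $m$ bits, and let $\D_{\M_n}$ be its uniform distribution.
\begin{enumerate}
\item[(i)] $\Rch(\M_n)=\sqrt r/2\ge R$.
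\item[(ii)] Fix $\epsilon<1/3$ and let $m$ be large enough in terms of
$\epsilon$. An SQ algorithm of tolerance $\tau$ that learns single hidden layer
ReLU networks of width $2n+2$ to error $\epsilon$ under $\D_{\M_n}$ needs at
least $\tau^2\,2^m/(32m)$ queries.
\end{enumerate}
In particular, if $d$ is fixed and $R=O(n^\alpha)$ with $0\le\alpha<1/2$, then
$m=\Omega(n^{1-2\alpha})$, and $\tau^2\,2^{\Omega(n^{1-2\alpha})}$ queries are
needed.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\Lambda$ be a triangle wave of period one, and take
$f(\vx)=\Lambda(\beta+\langle\vw,\vx\rangle)$ with $(\vw,\beta)$ uniform on
$[0,1]^{n+1}$. The phase $\beta$ makes the argument of $\Lambda$ at $\vx$
uniform modulo one. If $|x_l-x'_l|=1$, the weight $w_l$ does the same for the
difference of the arguments at $\vx$ and $\vx'$. The two labels are then
independent. Each quarter circle lies in a square face of the cube, and two
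random squares are almost always disjoint, which supplies such a coordinate
$l$. Every query, and also the loss of the final hypothesis, therefore
concentrates around a value that does not depend on the target. The full
proof, including (i), is in Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}
Taking $\vw\in\{0,1/2\}^n$ and $\beta=0$ gives the interpolated parities
of~\cite{kww}, rescaled to $[-1,1]$. For those targets, a label other than
$\pm1$ reveals that a fractional coordinate lies in the support of $\vw$. This
is why that proof must confine $\vw$ to coordinates that rarely move. With
continuous parameters the label is uniform at every input, and no coordinates
need to be excluded.
\end{remark}

\section{Discussion}

Our proof shares the manifold and the variance bound with~\cite{kww}. It is
simpler in three places.
\begin{itemize}
\item The passage to Boolean inputs~\cite[Lemma~C.6]{kww} disappears. We need
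no projection onto a prefix, no block structure of the reflected code, no
estimates that the prefix is nearly Boolean and nearly uniform, and no
balancing of its length. A count of intersecting faces replaces all of these.
\item The analysis of medial axes for neighboring and distant
arcs~\cite[Lemma~C.2]{kww} is replaced by a formula for the nearest point. We
never estimate the distance between two arcs.
\item No reduction between learning and distinguishing is needed, because the
loss is treated as one more query.
\end{itemize}

Our hard family uses real weights, as the theorem allows. The parity
construction remains relevant if one wants a finite hard family. It is also
the passage to Boolean inputs that yields the separate cryptographic result
of~\cite{kww}, which we do not reprove.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\subsection{SQ lower bounds}

\begin{lemma}[Adapted from~\cite{br,cgkm}]\label{lem:sq}
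Let $\D$ be a distribution on $[0,1]^n$, let $f:[0,1]^n\to[-1,1]$ be a random
function, and put $\sigma^2=\E_{\vx\sim\D}\Var_f f(\vx)$. Suppose that $f(\vx)$
and $f(\vx')$ are independent for every pair $(\vx,\vx')$ outside a set of
$\D\otimes\D$-measure at most $\eta$. Then there is a valid oracle of tolerance
$\tau$ against which any algorithm with $q$ queries achieves error at most
$\epsilon<\sigma^2$ with probability at most
\[
  \frac{q\eta}{\tau^2}+\frac{4\eta}{(\sigma^2-\epsilon)^2}.
\]
The probability is over $f$ and the algorithm's coins.
\end{lemma}

\begin{proof}
For a query $g$, write $g[f]=\E_\vx\, g(\vx,f(\vx))$ and $\bar g=\E_f\,g[f]$.
By Fubini's theorem,
\begin{equation}\label{eq:var}
  \Var_f g[f]
  =\E_{\vx,\vx'}\Cov_f\bigl(g(\vx,f(\vx)),\,g(\vx',f(\vx'))\bigr)\le\eta,
\end{equation}
since the covariance vanishes for independent labels and never exceeds one.

The oracle returns $\bar g$ if $|g[f]-\bar g|\le\tau$, and $g[f]$ otherwise.
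Fix the coins, and consider the run in which every query $g$ is answered by
$\bar g$. Its queries and its output $h$ do not depend on $f$. By
\eqref{eq:var}, Chebyshev's inequality and a union bound, the actual run
coincides with this one except with probability $q\eta/\tau^2$.

Clip $h$ to $[-1,1]$, which cannot increase its error, and set
$g(\vx,y)=\frac12(h(\vx)-y)^2-1\in[-1,1]$ for $|y|\le1$. The error of $h$ is
$2g[f]+2$, so its variance over $f$ is at most $4\eta$ by \eqref{eq:var}. Its
mean is at least $\sigma^2$, because
$\E_f(h(\vx)-f(\vx))^2\ge\Var_f f(\vx)$ for each $\vx$. By Chebyshev's
inequality, the error is at most $\epsilon$ with probability at most
$4\eta/(\sigma^2-\epsilon)^2$. Add the two bounds and average over the coins.
\end{proof}

\subsection{Space-filling manifold}

Fix a cyclic Gray code $(\vs_k)$ in $\{\pm1\}^m$. Let $\Gamma=\bigcup_kA_k$,
where
\[
  A_k=\left\{\frac{\vs_{k-1}+\vs_{k+1}}2+\frac{\vs_k-\vs_{k+1}}2\cos t
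  +\frac{\vs_k-\vs_{k-1}}2\sin t\;:\;0\le t\le\frac\pi2\right\}.
\]
Let $i\ne j$ be the coordinates in which $\vs_k$ differs from $\vs_{k-1}$ and
from $\vs_{k+1}$, respectively. We call them the \emph{moving coordinates} of
$A_k$. A point of $A_k$ is then $\vs_k$ with entry $i$ multiplied by $\sin t$
and entry $j$ multiplied by $\cos t$.

The arc $A_k$ ends, and $A_{k+1}$ begins, at $(\vs_k+\vs_{k+1})/2$. Both have
velocity $(\vs_{k+1}-\vs_k)/2$ there. These junctions are distinct and each has
a zero entry, while interior points of $A_k$ have sign vector $\vs_k$. Hence
$\Gamma$ is a simple closed $C^1$ curve made of $2^m$ arcs of equal length.

\begin{definition}[{The manifolds of~\cite[Definition~C.4]{kww}}]
\label{def:manifold}
Let $\Phi:\R^m\to\R^{rm}$ send $\vp$ to $r$ concatenated copies of
$(\bm 1+\vp)/2$. For $n=rm+d-1$, set $\M_n=\Phi(\Gamma)\times[0,1]^{d-1}$.
\end{definition}

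Our $m$ and $r$ are called $n_b$ and $\delta_R$ in~\cite{kww}.

\begin{lemma}[Reach]\label{lem:reach}
$\Rch(\Gamma)=1$ and $\Rch(\M_n)=\sqrt r/2$.
\end{lemma}

\begin{proof}
Let $\dist(\vz,\Gamma)<1$. Let $\vp\in A_k$ be any nearest point of $\Gamma$,
and let $i,j$ be the moving coordinates of $A_k$. Since $\Gamma$ is a closed
$C^1$ curve, $\vz-\vp$ is orthogonal to the tangent of $A_k$ at $\vp$. As
$(p_i,p_j)$ moves on the unit circle, this gives $(z_i,z_j)=\rho\,(p_i,p_j)$
for some $\rho\in\R$. Moreover $\rho>0$, because $|\rho-1|\le\|\vz-\vp\|<1$. In
every other coordinate, $|p_l|=1$ and $|z_l-p_l|<1$. Therefore
\[
  \sign(\vz)=\sign(\vp).
\]
If $\vz$ has a zero entry, then $\vp$ is a junction, so
$\vp=\sign(\vp)=\sign(\vz)$. Otherwise $\vs_k=\sign(\vz)$ determines $k$, and
$(p_i,p_j)=(z_i,z_j)/\|(z_i,z_j)\|$ then determines $\vp$. The nearest point is
thus unique, and $\Rch(\Gamma)\ge1$.

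For the reverse inequality, every $\vp\in\Gamma$ satisfies
$\sum_l(1-p_l^2)=1$ with nonnegative terms, so $p_i^2+p_j^2\ge1$ whenever
$i\ne j$. The center of $A_k$ has two zero entries. It is therefore at distance
at least $1$ from $\Gamma$, and it is at distance exactly $1$ from all of
$A_k$. So it lies on the medial axis, and $\Rch(\Gamma)=1$.

Finally, take $(\bm a,\bm c)\in\R^{rm}\times\R^{d-1}$, and let $\Phi(\vz)$ be
the orthogonal projection of $\bm a$ onto the affine space $\Phi(\R^m)$. Then
\[
  \|(\bm a,\bm c)-(\Phi(\vp),\bm u)\|^2
  =\|\bm a-\Phi(\vz)\|^2+\frac r4\|\vz-\vp\|^2+\|\bm c-\bm u\|^2 .
\]
The last term has a unique minimizer $\bm u\in[0,1]^{d-1}$. So $(\bm a,\bm c)$
is on the medial axis of $\M_n$ exactly when $\vz$ is on that of $\Gamma$.
Taking the infimum over such points gives
$\Rch(\M_n)=\frac{\sqrt r}2\Rch(\Gamma)$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
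Independent samples $\vx,\vx'\sim\D_{\M_n}$ satisfy $\|\vx-\vx'\|_\infty=1$
with probability at least $1-8m\,2^{-m}$.
\end{lemma}

\begin{proof}
The samples come from arcs $A_k$ and $A_{k'}$, where $k,k'$ are independent and
uniform. The arc $A_k$ lies in the square face $F_k$ of $[-1,1]^m$ through
$\vs_{k-1},\vs_k,\vs_{k+1}$. Each vertex of $F_k$ is adjacent to $\vs_k$ or to
$\vs_{k+1}$. A vertex of the cube has $m$ neighbors, so it belongs to $F_k$ for
at most $2m$ indices $k$. Hence $F_k$ and $F_{k'}$ share a vertex with
probability at most $4\cdot2m/2^m$. If they share none, some coordinate is
fixed at $+1$ on one face and at $-1$ on the other. The corresponding entries
of the two samples are then $1$ and $0$.
\end{proof}

\subsection{SQ hardness}

Let $\Lambda(u)=4\dist(u,\Z)-1\in[-1,1]$, and define the random target
\begin{equation}\label{eq:target}
  f(\vx)=\Lambda\bigl(\beta+\langle\vw,\vx\rangle\bigr),
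  \qquad(\vw,\beta)\sim\operatorname{Unif}\bigl([0,1]^{n+1}\bigr).
\end{equation}
For $\vx\in[0,1]^n$ the argument of $\Lambda$ lies in $[0,n+1]$. On that
interval,
\begin{equation}\label{eq:relu}
  \Lambda(u)=-1+4\ReLU(u)+8\sum_{j=1}^{2n+1}(-1)^j\ReLU(u-j/2),
\end{equation}
since both sides start at $-1$ and have slopes $4,-4,4,\dots$ on consecutive
intervals of length $1/2$. So on $[0,1]^n$, every realization of $f$ is a
single hidden layer network of width $2n+2$ with parameters of size $O(n)$.

\begin{lemma}[Independent labels]\label{lem:indep}
Each $f(\vx)$ is uniform on $[-1,1]$. If $\|\vx-\vx'\|_\infty=1$, then $f(\vx)$
and $f(\vx')$ are independent.
\end{lemma}

\begin{proof}
Regard $\theta=\beta+\langle\vw,\vx\rangle$ and
$\Delta=\langle\vw,\vx'-\vx\rangle$ as elements of $\R/\Z$. Conditionally on
$\vw$, the angle $\theta$ is uniform. So $f(\vx)=\Lambda(\theta)$ is uniform on
$[-1,1]$, and $\theta$ is independent of $\Delta$. If $x'_l-x_l=\pm1$, then
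$\Delta$ is $\pm w_l$ plus a term independent of $w_l$, so $\Delta$ is uniform
as well. Hence $\theta+\Delta$ is uniform given $\theta$, and
$f(\vx')=\Lambda(\theta+\Delta)$ is independent of $f(\vx)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:reach}. By Lemmas~\ref{lem:sep}
and~\ref{lem:indep}, the target \eqref{eq:target} satisfies the hypotheses of
Lemma~\ref{lem:sq} with $\sigma^2=1/3$ and $\eta=8m\,2^{-m}$. A successful
learner with $q$ queries therefore has
\[
  \frac12\le\frac{q\eta}{\tau^2}+\frac{4\eta}{(1/3-\epsilon)^2}.
\]
For large $m$ the last term is at most $1/4$, so
$q\ge\tau^2/(4\eta)=\tau^2\,2^m/(32m)$.
\end{proof}

\begin{remark}[Placement of the bias]\label{rem:bias}
Equation~(1) of~\cite{kww} writes the bias outside the activation, although the
parity networks of that paper need it inside, as is usual. For the reflected
Gray code used there, our argument also covers the literal reading, with
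$\epsilon=1/8$.

Add the unit $4\ReLU(u-n-1)$ to \eqref{eq:relu}. The ReLU coefficients now sum
to zero, and the ReLU terms add up to a function $G:\R\to[0,2]$. Multiply every
hidden bias by $x_1$. The new network has no bias inside any activation. It
equals $-1+x_1G(\beta+\langle\vw,\vx\rangle/x_1)$ for $x_1>0$ and $-1$ for
$x_1=0$. So it takes values in $[-1,1]$, agrees with $f$ where $x_1=1$, and is
deterministic where $x_1=0$.

The leading bit of the reflected code flips twice per cycle. Hence $x_1$ takes
each of the values $0$ and $1$ with probability $1/2-2^{1-m}$.
Lemma~\ref{lem:sq} applies with $\eta=(8m+8)2^{-m}$ and
$\sigma^2\ge1/6-o(1)$, and again gives $\Omega(\tau^2 2^m/m)$ queries.
\end{remark}

\end{document}
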